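# Inside Bettors: How Much Welfare Must an Incentive-Preserving Token Game Waste?

Claude

*Autonomous unpublished manuscript*

## Abstract

A token game with payments lets players improve on every outcome of a game without agreeing on how it would have been played. It usually leaves a surplus that they cannot share without changing their incentives, and Sauerberg and Oesterheld propose selling this surplus to an outside bettor. We ask whether the players can instead be each other's bettors, through rebates that depend only on the other players' actions. Such rebates give safe Pareto improvements if play depends only on payoff differences between a player's own actions, an assumption that goes beyond the usual one about isomorphic games.

We determine the worst-case waste up to a constant factor. Suppose that utility is transferable and that the welfare of an $n$-player game has range $R$ and is a sum of terms involving at most $k$ players each. Then two rounds of a simple rebate rule bring every token outcome within $2k^4R/n^2$ of the maximum welfare, for any number of actions. For all $2\le k\le n$, there is such a game in which every Pareto-improving token game that retains the pure Nash equilibria wastes at least $\min\{1,k^4/(20n^2)\}R$. Thus the worst-case waste is a vanishing fraction of $R$ exactly when $k=o(\sqrt n)$.

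## 1 Introduction

Players who can sign a binding agreement may fail to do so because they disagree about what would happen without one. In Chicken, each may be confident that the other would swerve. A *safe Pareto improvement* (SPI) avoids this dispute (Oesterheld and Conitzer 2022). It replaces the game by one that will be played the same way and is better outcome by outcome. One construction is a *token game*, in which the players announce symbolic actions that bind them to real actions and payments.

Sauerberg and Oesterheld (2026b) identify an inefficiency in these games. The players could follow every announcement with a welfare-maximizing outcome, but sharing the resulting surplus would change what they want to announce. Their remedies are to sell the surplus to an outside bettor or to swap it with the players of a disjoint game.

We ask whether an outsider is needed at all. The bettor is a suitable recipient because she has no control over what she is paid. A player likewise has no control over a payment determined by the other players' actions. *If the players act as each other's bettors, how much of the surplus can they keep?*

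For example, let three players each choose Dare or Swerve once and use that action against both opponents in Chicken. In each pair, two swervers get $(3,3)$, a darer and a swerver get $(5,1)$, and two darers get $(-9,-9)$. Table 1 shows the total payoffs.

| Opponents who Dare | 0 | 1 | 2 |
|---|---|---|---|
| Dare | 10 | −4 | −18 |
| Swerve | 6 | 4 | 2 |
| Token Dare | 10 | −4 | 6 |
| Token Swerve | 6 | 4 | 26 |

*Table 1: A player's payoffs in Three-Way Chicken (top) and in an inside bettors token game on it (bottom).*

Each player has several different payoffs among the welfare-maximizing outcomes. By Theorem 3 of Sauerberg and Oesterheld (2026b), the game therefore has no payments token SPI in their sense. However, each crash costs 24, and in a token game the crash need not take place. The players can agree that whenever two of them announce Dare, the third receives the 24 saved. Nobody's gain from switching actions changes, nobody is worse off, and every token outcome has the maximum welfare of 18.

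This example is easy because the surplus splits into nonnegative pieces, each with a bystander who can receive it. In general no such split exists, even when all interactions are pairwise. We show that large games with low-order interactions nevertheless lose very little.

**Contributions.** We assume transferable utility throughout. Call a game *$k$-local* if its welfare is a sum of terms involving at most $k$ players each, and let $R$ be the range of its welfare.

**Inside bettors (Section 3).** We characterize when the scheme improves on a game and which patterns of interaction always allow zero waste. Its improvements are safe under an additional behavioral assumption (Assumption 1).

**Two rounds of rebates (Section 4).** In every $k$-local game, two rounds of rebates waste at most $2k^4R/n^2$ at every outcome (Theorem 1). For polymatrix games and affine congestion games, this is $32R/n^2$. The rule can also match any target outcome up to the same error, using polynomially many payoff evaluations.

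**Unavoidable waste (Section 5).** For $2\le k\le n$, this guarantee is optimal up to a constant factor among all Pareto-improving token games that retain the pure Nash equilibria (Theorem 2). Once $k\ge\frac\pi2\sqrt n$, such token games may be unable to improve the worst outcome at all.

### 1.1 Related Work

The closest work is the outside bettors scheme of Sauerberg and Oesterheld (2026b). It attains maximum welfare in expectation under the beliefs of a bettor who pays the full expected value of the surplus. Our guarantee is approximate, but it holds at every outcome and involves no outsider or beliefs. Their swap between disjoint games is a special case of our scheme and suggested it. Stronger commitments, such as assigning utility functions to delegates or verifiably revealing default play, allow each outcome to be improved separately (Oesterheld and Conitzer 2022; Sauerberg and Oesterheld 2026a). We assume neither. Other work uses transfers to change the equilibria (e.g., Liu, Farina, and Ozdaglar 2026), whereas we preserve them.

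Payments that are independent of the recipient's action come from mechanism design (Groves 1973), and the outside bettor resembles Holmström's (1982) budget breaker. One round of our rule is the rebate of Bailey (1997) and Cavallo (2006). Guo et al. (2013) generalize and iterate it. Guo and Conitzer (2009) and Moulin (2009) find worst-case optimal rebates for multi-unit auctions. The rebate operation is thus known. Our contribution is to show that two applications achieve the optimal rate for $k$-local games.

We also use ideas from query complexity. Lemma 1 is the standard sensitivity bound for low-degree functions (Nisan and Szegedy 1994; Filmus et al. 2016), and by itself it gives waste $k^2R/n$. For binary actions, zero waste means that the surplus is a sum of nonnegative functions of $n-1$ variables, that is, a Sherali–Adams certificate. Kaniewski, Lee, and de Wolf (2015) observe that $(\sum_i a_i-1)^2$ has no such certificate. Our lower bound combines their obstruction with Chebyshev polynomials and extends it beyond rebates. The positive half of Proposition 2 is the usual variable elimination argument (cf. Wainwright and Jordan 2004).

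## 2 Preliminaries

### 2.1 Basic game theory

Let $G=(A,\mathbf u)$ be a finite normal-form game with $n\ge2$ players, and let $\mathrm{SW}(a)=\sum_i u_i(a)$. Write $\bar A=\prod_i\bar A_i$ for the outcomes that survive iterated elimination of strictly dominated actions. For $g:\bar A\to\mathbb R$, let $\operatorname{osc}(g)=\max g-\min g$. We set
$$W=\max_{a\in A}\mathrm{SW}(a),\qquad R=\operatorname{osc}\big(\mathrm{SW}|_{\bar A}\big).$$

Let $\mathcal H$ be a family of sets of players. A function on $\bar A$ is *$\mathcal H$-local* if it is a constant plus a sum of terms, each depending only on the actions of one set in $\mathcal H$. It is *$k$-local* if this holds with sets of size at most $k$. We apply the same terms to $G$ when they hold for $\mathrm{SW}|_{\bar A}$. The individual terms may be arbitrarily large compared with $R$.

Polymatrix games are 2-local. Congestion games with polynomial latencies of degree $d$ are $(d+1)$-local, however many players share a resource. Every game is $n$-local.

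### 2.2 Safe Pareto improvements

A *payments token game* on $G$ is a game $\mathcal T=(T,\mathbf u')$ whose welfare $\mathrm{SW}'$ always lies between $\min_A\mathrm{SW}$ and $W$ (Sauerberg and Oesterheld 2026b). Each of its payoff vectors is realized by a lottery over $A$ and transfers that sum to zero.

Earlier work calls an improvement safe on the assumptions that strictly dominated actions can be removed and that isomorphic games are played alike. We add one more.

**Assumption 1.** Play is unchanged if each player's utility is shifted by a function of the other players' actions.

Such shifts are a standard form of strategic equivalence (Moulin and Vial 1978). They preserve dominance, rationalizability, and Nash, correlated and logit equilibria. The assumption can fail, however, if players select equilibria by payoff dominance. We use it only to conclude that each individual player is safe. The welfare guarantees below hold however the token game is played.

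## 3 Token Game SPIs with Inside Bettors

A *rebate rule* is a tuple of functions $h_i:\bar A_{-i}\to\mathbb R_{\ge0}$ such that
$$\mathrm{SW}(a)+\sum_i h_i(a_{-i})\le W\qquad\text{for all }a\in\bar A.$$
It defines the *inside bettors token game* with outcomes $\bar A$ and utilities $u_i'(a)=u_i(a)+h_i(a_{-i})$. This is a payments token game. If some $h_i$ is not identically zero, we call it an *inside bettors token SPI*. Its *waste* is $\max_{a\in\bar A}\,(W-\mathrm{SW}'(a))$.

Existence has a simple characterization. Full proofs of all results are in the appendix.

**Proposition 1.** *A game admits an inside bettors token SPI if and only if there are a player $i$ and a profile $a_{-i}\in\bar A_{-i}$ such that $\mathrm{SW}(a_i,a_{-i})<W$ for all $a_i\in\bar A_i$. If the welfare maximizer is unique, this fails only when $\bar A$ consists of that outcome alone.*

In that exceptional case there is no surplus to sell. So in games with a unique welfare maximizer, inside bettors yield an improvement whenever outside bettors do.

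We next ask when the players can keep the whole surplus. They do not need two disjoint games: two players who share no welfare term are enough.

**Proposition 2.** *Every $\mathcal H$-local game has a rebate rule with zero waste if and only if some two players lie in no common member of $\mathcal H$.*

For instance, if each player's utility depends on her own action and at most $d$ others, then at most $nd(d+1)/2$ pairs share a term. Zero waste is therefore attainable whenever $d(d+1)<n-1$. The difficult case is the one in which every pair interacts, and we turn to it now.

## 4 Token Game SPIs with Two Rounds of Rebates

For $g:\bar A\to\mathbb R$, define
$$M_ig(a_{-i})=\min_{b_i\in\bar A_i}g(b_i,a_{-i}),\qquad Dg=g-\frac1n\sum_iM_ig.$$
If $g$ is a surplus, then $M_ig$ is the part that would be there whatever Player $i$ did. One round of Bailey–Cavallo rebates pays her $M_ig/n$ and leaves the remainder $Dg\ge0$.

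One round can waste $R/n$ even when $k=1$. For example, take binary actions and $u_i(a)=-a_{i+1}$, with indices modulo $n$. Then $R=n$, and one round leaves a remainder of 1 at the all-ones outcome. We therefore apply a second round to the remainder.

Maximizing welfare is NP-hard in polymatrix games, where it includes Max-Cut. So we state the rule for an arbitrary *target outcome* $a^\circ\in A$. Let $f=\mathrm{SW}(a^\circ)-\mathrm{SW}$ on $\bar A$. The *two-round rule* is
$$h_i=\frac1n\max\{0,\;M_if+M_iDf\}.\tag{1}$$
The truncation at zero has no effect when $a^\circ$ maximizes welfare.

**Theorem 1.** *Let $G$ be $k$-local and let $a^\circ\in A$. Then (1) is a rebate rule, and its token game satisfies*
$$\mathrm{SW}'(a)\ \ge\ \mathrm{SW}(a^\circ)-\min\Big\{1,\frac{2k^4}{n^2}\Big\}R\qquad\text{for all }a\in\bar A.$$
*Given $\bar A$ and $a^\circ$, the payoffs at any token outcome and a way to realize them can be found with $O(n^2m^2)$ evaluations of $\mathbf u$, where $m=\max_i|\bar A_i|$. If $a^\circ$ maximizes welfare, the rule gives an inside bettors token SPI whenever one exists.*

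*Proof sketch.* By Markov's inequality for polynomials, one round leaves at most $k^2R/n$. We would like to apply this bound again, but the remainder $Df$ need not be $k$-local. It is, however, a pointwise maximum of small $k$-local functions. At any given outcome, one of these touches $Df$ from below. No deviation from that outcome can lower $Df$ by more than it lowers the touching function. This one-sided comparison gains a second factor of order $k^2/n$. ∎

The proof uses only the product structure of $\bar A$, which gives some protection against collusion. Suppose the players fall into $\ell\ge2$ blocs, and each may influence the others in her bloc. Treat each bloc's joint action as one coordinate and split its rebate among its members. No rebate then depends on any action in the recipient's bloc, and with an optimal target the waste is at most $2k^4R/\ell^2$.

## 5 Token Games with Unavoidable Waste

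One might hope that a third round would gain another factor of $k^2/n$. One might also combine rebates with rescaling of utilities, or preserve only best responses. We show that none of these improves the worst-case rate.

An *equilibrium-preserving improvement* on $G$ is a payments token game $\mathcal T=(T,\mathbf u')$ together with maps $\phi_i:\bar A_i\to T_i$ such that

1. $u_i'(\phi(a))\ge u_i(a)$ for all players $i$ and all $a\in\bar A$, and
2. $\phi$ sends every pure Nash equilibrium of $G$ to a Nash equilibrium of $\mathcal T$.

Its waste is $\max_{a\in\bar A}\,(W-\mathrm{SW}'(\phi(a)))$. This class contains all inside bettors token games and all payments token SPIs based on isomorphisms. It also allows new actions and new equilibria.

**Theorem 2.** *For all $2\le k\le n$, there is a symmetric $k$-local game with two actions per player, no strictly dominated actions, and a pure Nash equilibrium $z$ such that*
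$$W-\mathrm{SW}(z)\ \ge\ \min\Big\{1,\frac{k^4}{20n^2}\Big\}R\ >\ 0,$$
*and every equilibrium-preserving improvement has $\mathbf u'(\phi(z))=\mathbf u(z)$. If $k\ge\frac\pi2\sqrt n$, the game can be chosen so that $W-\mathrm{SW}(z)=R$.*

*Proof sketch.* We use a volunteer's dilemma in which nobody volunteers at $z$. Each outcome with exactly one volunteer is a welfare-maximizing equilibrium, so its payoffs cannot change. A lone volunteer is indifferent about withdrawing. Any gain for her at $z$ would therefore destroy that equilibrium. A Chebyshev polynomial makes the welfare loss at $z$ large while keeping the game $k$-local. ∎

Exact indifference is not essential. The appendix shows that the one-volunteer equilibria can be made strict at an arbitrarily small cost in the waste bound.

Let $w(n,k)$ be the least number such that every $k$-local $n$-player game has a rebate rule with waste at most $w(n,k)R$. Theorems 1 and 2 together give our main result.

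**Corollary 1.** *For $2\le k\le n$,*
$$\min\Big\{1,\frac{k^4}{20n^2}\Big\}\ \le\ w(n,k)\ \le\ \min\Big\{1,\frac{2k^4}{n^2}\Big\}.$$
*The same bounds hold if all equilibrium-preserving improvements are allowed. In particular, $w(n,k)\to0$ if and only if $k=o(\sqrt n)$.*

We have not determined the sharp constant between $1/20$ and $2$.

Finally, the players might insist on zero waste and accept a small change in incentives. For a token game with outcomes $\bar A$, define its *distortion* as the largest absolute change in any difference $u_i(b_i,a_{-i})-u_i(a)$.

**Corollary 2.** *Every $k$-local game has a weakly Pareto-improving payments token game on $\bar A$ with zero waste and distortion at most $\min\{1,2k^4/n^2\}R/n$. For $2\le k\le n$, some $k$-local game requires distortion at least $\min\{1,k^4/(20n^2)\}R/n>0$ in every such token game.*

## References

Bailey, M. J. 1997. The demand revealing process: To distribute the surplus. *Public Choice* 91.

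Cavallo, R. 2006. Optimal decision-making with minimal waste: Strategyproof redistribution of VCG payments. In *AAMAS*.

Filmus, Y.; Hatami, H.; Keller, N.; and Lifshitz, N. 2016. On the sum of the $L_1$ influences of bounded functions. *Israel Journal of Mathematics* 214. arXiv:1404.3396.

Groves, T. 1973. Incentives in teams. *Econometrica* 41.

Guo, M.; and Conitzer, V. 2009. Worst-case optimal redistribution of VCG payments in multi-unit auctions. *Games and Economic Behavior* 67.

Guo, M.; Markakis, E.; Apt, K. R.; and Conitzer, V. 2013. Undominated Groves mechanisms. *Journal of Artificial Intelligence Research* 46. arXiv:1203.1809.

Holmström, B. 1982. Moral hazard in teams. *Bell Journal of Economics* 13.

Kaniewski, J.; Lee, T.; and de Wolf, R. 2015. Query complexity in expectation. In *ICALP*. arXiv:1411.7280.

Liu, M.; Farina, G.; and Ozdaglar, A. 2026. Equilibrium with internal transfers. arXiv:2606.20960.

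Moulin, H. 2009. Almost budget-balanced VCG mechanisms to assign multiple objects. *Journal of Economic Theory* 144.

Moulin, H.; and Vial, J.-P. 1978. Strategically zero-sum games. *International Journal of Game Theory* 7.

Nisan, N.; and Szegedy, M. 1994. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.

Oesterheld, C.; and Conitzer, V. 2022. Safe Pareto improvements for delegated game playing. *Autonomous Agents and Multi-Agent Systems* 36.

Sauerberg, N.; and Oesterheld, C. 2026a. Promises made, promises kept: Safe Pareto improvements via ex post verifiable commitments. In *AAAI*. arXiv:2505.00783.

Sauerberg, N.; and Oesterheld, C. 2026b. Expanding and evaluating the applicability of safe Pareto improvements. arXiv:2611.23614.

Wainwright, M. J.; and Jordan, M. I. 2004. Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations. Technical report, UC Berkeley.

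## A Proofs for Section 3

**Proof of Proposition 1.** Let $f=W-\mathrm{SW}\ge0$ on $\bar A$. The stated condition says that some $M_if$ is not identically zero.

*If:* Set $h_i=M_if$ and set all other rebates to zero. This is a rebate rule because $0\le M_if\le f$.

*Only If:* Rebates are nonnegative, so every rebate rule has $h_i(a_{-i})\le f(a_i,a_{-i})$ for all $a_i\in\bar A_i$. Hence $0\le h_i\le M_if$.

Now suppose that the welfare maximizer $a^*$ is unique. If $\bar A\ne\{a^*\}$, choose $a\in\bar A$ and $j$ with $a_j\ne a_j^*$. For any $i\ne j$, the profile $a_{-i}$ meets the condition. ∎

**Proof of Proposition 2.** *If:* Suppose that no member of $\mathcal H$ contains both $i$ and $j$. Then $f=W-\mathrm{SW}$ can be written on $\bar A$ as $g+g'$, where $g$ does not depend on $a_j$ and $g'$ does not depend on $a_i$. Set
$$h_i=M_if=M_ig+g',\qquad h_j=f-M_if=g-M_ig,$$
and set all other rebates to zero. Both functions are nonnegative, neither depends on its recipient's action, and they sum to $f$.

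*Only If:* If every pair lies in a member of $\mathcal H$, then every 2-local game is $\mathcal H$-local. Theorem 2 with $k=2$ gives such a game in which every rebate rule has positive waste. ∎

## B Proofs for Section 4

We use Markov's inequality: a real polynomial $Q$ of degree at most $k$ satisfies $\max_{[-1,1]}|Q'|\le k^2\max_{[-1,1]}|Q|$ (see Filmus et al. 2016, Proposition 3.1). After centering and rescaling, it says that every polynomial $P$ of degree at most $k$ satisfies
$$|P'(0)|\le k^2\Big(\max_{[0,1]}P-\min_{[0,1]}P\Big).\tag{2}$$

For a fixed profile $b\in\bar A$, define the linear operator
$$L_bg(a)=\frac1n\sum_i\big(g(a)-g(b_i,a_{-i})\big).$$
Each $b_i$ appears in only one summand, so
$$Dg(a)=\max_{b\in\bar A}L_bg(a).\tag{3}$$

**Lemma 1.** *If $g$ is $k$-local, then $L_bg$ is $k$-local and $|L_bg|\le\frac{k^2}{n}\operatorname{osc}(g)$ everywhere.*

*Proof.* Fixing one coordinate preserves $k$-locality, as does taking linear combinations. This proves the first claim.

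For the second, fix $a$. For $t\in[0,1]$, let $X^t$ be a random outcome with independent coordinates, where $X^t_i=b_i$ with probability $t$ and $X^t_i=a_i$ otherwise. Let $P(t)=\mathbb E\,g(X^t)$. Each term of $g$ involves at most $k$ coordinates, so $P$ is a polynomial of degree at most $k$. On $[0,1]$, its values lie between $\min g$ and $\max g$. Expanding at zero gives
$$P(t)=(1-nt)\,g(a)+t\sum_i g(b_i,a_{-i})+O(t^2).$$
Hence $P'(0)=-nL_bg(a)$, and (2) gives the bound. ∎

**Lemma 2.** *If $g$ is $k$-local, then $0\le D^2g\le\min\{1,2k^4/n^2\}\operatorname{osc}(g)$, where $D^2g=D(Dg)$.*

*Proof.* For every function $g$, the definition of $D$ gives $0\le Dg\le\operatorname{osc}(g)$. It also gives $Dg\le g$ when $g\ge0$. Hence $0\le D^2g\le Dg\le\operatorname{osc}(g)$.

For the remaining bound, fix $a$. By (3), there are $b,c\in\bar A$ with
$$Dg(a)=L_bg(a),\qquad D^2g(a)=L_c(Dg)(a).$$
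Hold $b$ and $c$ fixed. The function $e=Dg-L_bg$ is nonnegative on $\bar A$ by (3), and $e(a)=0$. Therefore $L_ce(a)\le0$. By linearity of $L_c$ and two applications of Lemma 1,
$$D^2g(a)\ \le\ L_c(L_bg)(a)\ \le\ \frac{k^2}{n}\operatorname{osc}(L_bg)\ \le\ \frac{2k^4}{n^2}\operatorname{osc}(g).\qquad∎$$

**Proof of Theorem 1.** Let $q_i=M_if+M_iDf$, so that $h_i=\max\{0,q_i\}/n$. By the definition of $D$,
$$\frac1n\sum_iq_i=(f-Df)+(Df-D^2f)=f-D^2f.\tag{4}$$

*Welfare:* Since $h_i\ge q_i/n$, equation (4) gives $\mathrm{SW}'(a)\ge\mathrm{SW}(a^\circ)-D^2f(a)$. The function $f$ is $k$-local and $\operatorname{osc}(f)=R$, so Lemma 2 gives the stated bound.

*Feasibility:* Each $h_i$ is nonnegative and independent of $a_i$. Fix $a\in\bar A$. Let $a^+$ have the highest welfare among $a^\circ$ and the outcomes $(b_i,a_{-i})$, over all $i$ and all $b_i\in\bar A_i$. Put $\mu=\mathrm{SW}(a^+)-\mathrm{SW}(a^\circ)\ge0$.

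At $a$, we have $M_if\ge-\mu$ and $M_iDf\ge0$. Thus $q_i+\mu\ge0$, and so $\max\{0,q_i\}\le q_i+\mu$. By (4) and $D^2f\ge0$,
$$\sum_ih_i(a_{-i})\le f(a)+\mu=\mathrm{SW}(a^+)-\mathrm{SW}(a).$$
Hence $\mathrm{SW}(a)\le\mathrm{SW}'(a)\le\mathrm{SW}(a^+)\le W$. The token payoffs can be realized by a lottery between $a$ and $a^+$, together with transfers that sum to zero.

*Computation:* All of these quantities depend only on the payoffs at $a^\circ$ and at outcomes of $\bar A$ that differ from $a$ in at most two coordinates. There are $O(n^2m^2)$ such outcomes.

*Strictness:* If $\mathrm{SW}(a^\circ)=W$, then $f=W-\mathrm{SW}$ and $h_i\ge M_if/n\ge0$. By Proposition 1, some $M_if$ is nonzero whenever an inside bettors token SPI exists. ∎

## C Proofs for Section 5

**Lemma 3.** *For $2\le k\le n$, there is a polynomial $p$ of degree at most $k$ such that $0\le p\le1$ on $[0,n]$, $p(1)=0$, and $p(0)\ge\min\{1,k^4/(20n^2)\}$. If $k\ge\frac\pi2\sqrt n$, we can take $p(0)=1$.*

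*Proof.* Let $T_k$ be the Chebyshev polynomial, defined by $T_k(\cos\theta)=\cos k\theta$, and let $\alpha=\pi/(2k)\le\pi/4$. We take
$$p(x)=\frac{1+T_k(y(x))}{2},$$
where $y$ is an affine map from $[0,n]$ into $[-1,1]$ with $y(1)=\cos2\alpha$. Any such $y$ gives $0\le p\le1$ on $[0,n]$ and $p(1)=0$.

*Case 1: $n\sin^2\alpha\le1$.* Take $y(x)=1-2x\sin^2\alpha$. Then $y(n)\ge-1$ and $y(0)=1$, so $p(0)=1$. Since $\sin\alpha\le\alpha$, this case includes every $k\ge\frac\pi2\sqrt n$.

*Case 2: $n\sin^2\alpha>1$.* Take
$$y(x)=-1+2\,\frac{n-x}{n-1}\cos^2\alpha.$$
Since $n\cos^2\alpha<n-1$, there is a $\beta\in(0,\alpha)$ with $\cos^2\beta=\frac{n}{n-1}\cos^2\alpha$. Then $y(n)=-1$ and $y(0)=\cos2\beta$, so $y$ maps $[0,n]$ into $[-1,1]$. Because $k\alpha=\pi/2$,
$$p(0)=\cos^2(k\beta)=\sin^2\big(k(\alpha-\beta)\big).$$

To bound $\alpha-\beta$, we use
$$\sin(\alpha-\beta)\sin(\alpha+\beta)=\cos^2\beta-\cos^2\alpha=\frac{\cos^2\alpha}{n-1}.$$
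We have $\sin(\alpha+\beta)\le\sin2\alpha$ because $\alpha+\beta\le2\alpha\le\pi/2$. By convexity of the tangent on $[0,\pi/4]$, we also have $\tan\alpha\le4\alpha/\pi=2/k$. Therefore
$$\alpha-\beta\ \ge\ \sin(\alpha-\beta)\ \ge\ \frac{\cot\alpha}{2(n-1)}\ \ge\ \frac{k}{4n}.$$

Put $s=k^2/(4n)$, so that $s\le k(\alpha-\beta)\le\pi/2$. In this case $k<\frac\pi2\sqrt n$, so $s<\pi^2/16$ and $\sin s\ge s-s^3/6\ge0.9s$. Thus
$$p(0)\ \ge\ \sin^2s\ \ge\ \frac{0.81\,k^4}{16n^2}\ \ge\ \frac{k^4}{20n^2}.\qquad∎$$

**Proof of Theorem 2.** Take $p$ from Lemma 3 and let $\gamma=p(0)/(n-1)>0$. Each player chooses $a_i\in\{0,1\}$, where 1 means volunteering. Writing $|a|=\sum_ja_j$, define
$$u_i(a)=-\frac{p(|a|)}{n}-\gamma\Big(a_i-\frac{|a|}{n}\Big).$$
So the players share the loss $p(|a|)$ equally, and each volunteer pays $\gamma/n$ to every other player. The game is symmetric. Its welfare is $\mathrm{SW}(a)=-p(|a|)$, a polynomial of degree at most $k$ in the actions, so it is $k$-local.

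*Equilibria:* Let $z$ be the all-zero outcome, and let $e^i$ be the outcome in which only Player $i$ volunteers. Then
$$u_i(z)=-\frac{p(0)}n=u_i(e^i).$$
Both of Player $i$'s actions are therefore best responses to $z_{-i}$. Hence $z$ is a Nash equilibrium and no action is strictly dominated.

At $e^i$, a player $j\ne i$ receives $\gamma/n$. By volunteering she would receive $-p(2)/n-\gamma+2\gamma/n<\gamma/n$. So each $e^i$ is also a Nash equilibrium.

*Welfare:* We have $W=\mathrm{SW}(e^i)=0$ and $W-\mathrm{SW}(z)=p(0)\le R\le1$. Lemma 3 now gives both claims about $W-\mathrm{SW}(z)$.

*No gain at $z$:* Consider any equilibrium-preserving improvement. No player is worse off at $\phi(e^i)$ than at $e^i$, while $\mathrm{SW}'(\phi(e^i))\le W=\mathrm{SW}(e^i)$. Hence $\mathbf u'(\phi(e^i))=\mathbf u(e^i)$. The outcome $\phi(z)$ differs from the equilibrium $\phi(e^i)$ at most in Player $i$'s action, so
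$$u_i(z)\ \le\ u_i'(\phi(z))\ \le\ u_i'(\phi(e^i))\ =\ u_i(e^i)\ =\ u_i(z).$$
This holds for every $i$, so $\mathbf u'(\phi(z))=\mathbf u(z)$. ∎

To make the equilibria $e^i$ strict, take $\gamma=(p(0)-\delta)/(n-1)$ with $0<\delta<p(0)$. Then $u_i(e^i)=u_i(z)+\delta/n$. The outcome $z$ is no longer an equilibrium, but every action is still used in some equilibrium, so $z\in\bar A$. The same argument limits the total gain at $z$ to $\delta$, and the waste is at least $p(0)-\delta$.

**Proof of Corollary 1.** The upper bound is Theorem 1 with a welfare-maximizing target. The lower bound is Theorem 2. Both apply to both classes, because every inside bettors token game is an equilibrium-preserving improvement under the identity maps. ∎

**Proof of Corollary 2.** Use (1) with a welfare-maximizing target, and pay each player a further $D^2f(a)/n\ge0$. By (4), every token outcome then has welfare $W$. The rebates cause no distortion. By Lemma 2, the further payment lies in an interval of length $\min\{1,2k^4/n^2\}R/n$, which bounds the distortion.

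For the lower bound, consider any weakly Pareto-improving token game on $\bar A$ with zero waste for the game of Theorem 2. The players' gains at $z$ sum to $p(0)$, so some Player $i$ gains at least $p(0)/n$ there. She gains nothing at $e^i$, which already maximizes welfare. The distortion is therefore at least $p(0)/n\ge\min\{1,k^4/(20n^2)\}R/n$. ∎
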